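# Bottlenecks in Bayesian isotonic regression of binary data: a polynomial bound for sparse Dirichlet priors and an exponential example for the horseshoe

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone probability curve on $K$ ordered categories can be modeled through a prior on its increments. Boonstra, Owen and Kang proposed a normalized horseshoe prior as a computationally more robust substitute for a Dirichlet prior with small shapes. We show that the worst-case comparison goes the other way when it is based on bottlenecks in the posterior. For Dirichlet shapes in $[s,1]$ and every dataset of $n$ binary outcomes, the posterior's Cheeger constant on the logarithmic scale is at least an inverse polynomial in $n$, $K$ and $1/s$. Consequently, a random walk Metropolis algorithm mixes in polynomial time, although the prior need not be log-concave. Under the normalized horseshoe prior, the same constant is exponentially small in $n^{1/3}$ with probability tending to one. This holds for data from a fixed threshold curve, for equally sized categories whose number lies between constant multiples of $(n/\log n)^{1/3}$ and $n^{1/3}$, and for any hyperparameter between $e^{-K}$ and $e^K$. The obstruction is the free global scale: a horseshoe prior with a fixed scale on the increments themselves satisfies the polynomial bound.

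*keywords:* canonical paths; Cheeger constant; Dirichlet; horseshoe; mixing time; monotone

## 1 Introduction

In a dose-toxicity study it is often reasonable to assume that risk does not fall with dose, and difficult to justify much more. A Bayesian analysis can encode this assumption by grouping the doses into ordered categories and placing a prior on the successive increases in risk. Ramsey (1972) used a Dirichlet prior for this purpose, and Gelfand & Kuo (1991) showed how to fit the model by Gibbs sampling.

With many categories, the Dirichlet shapes must be small if the prior is to carry little weight. Boonstra et al. (2020), motivated by radiation-induced lung toxicity, found that Hamiltonian Monte Carlo then suffers from underflow, divergences and disagreement between chains. They replaced the gamma variables underlying the Dirichlet distribution with regularized half-horseshoe variables (Carvalho et al., 2010; Piironen & Vehtari, 2017), and these symptoms disappeared in their experiments. Okano et al. (2022) study related priors for isotonic regression.

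The theorems of Boonstra et al. concern the magnitude of the unnormalized parameters. They leave open a question that arises even in exact arithmetic: can a local sampler travel across the posterior in a reasonable time? Existing theory does not settle this for either prior. When all shapes are at least one, the Dirichlet posterior is log-concave and general sampling results apply (Lovász & Vempala, 2007). Caputo et al. (2020) obtain sharp mixing times in that range when there are no data. For regularized shrinkage priors in logistic regression, Nishimura & Suchard (2019) establish ergodicity properties of Gibbs samplers. In variable selection, Yang et al. (2016) prove polynomial mixing under assumptions on the design and signal, and show that it can fail otherwise. We know of no polynomial isoperimetric bound for the isotonic model with shapes below one and arbitrary data.

This paper has three aims: (i) to prove such a bound, for a class of priors that includes the Dirichlet; (ii) to show that no polynomial bound holds for the normalized horseshoe, even for typical data from a simple threshold curve; and (iii) to identify the feature of the horseshoe construction that is responsible.

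The proof of (i) uses canonical paths and the complementary-state encoding of Jerrum & Sinclair (1989). As in the knapsack problem of Morris & Sinclair (2004), the paths must respect constraints on sums, but here there is one constraint for every category. The new ingredient, Lemma 2, deforms one monotone curve into another while staying between them and splicing their increments at a bounded number of places. It concerns a reversible version of the bracket re-pairing game of Chistikov & Vyalyi (2020), who showed that no constant bound is possible when moves cannot be undone. The proof of (ii) exhibits a free energy barrier, a general strategy applied to other posteriors by Bandeira et al. (2023).

Section 2 states the main results, Section 3 gives their consequences for samplers, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methods

Throughout, $C$ denotes a positive absolute constant whose value may change between occurrences. Category $j\in\{1,\ldots,K\}$ has $n_j\ge0$ observations and $y_j$ events, and $n=\sum_jn_j$. The isotonic probability vector $\boldsymbol\xi$ has likelihood

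$$L(\boldsymbol\xi)=\prod_{j=1}^K\xi_j^{y_j}(1-\xi_j)^{n_j-y_j}.$$

Put $p=K+1$, $\xi_0=0$ and $\xi_p=1$. The increments $\delta_j=\xi_j-\xi_{j-1}$ lie in the open simplex. We write

$$\delta_j=\alpha_j\Big/\sum_{i=1}^p\alpha_i,\qquad x_j=\log\alpha_j .$$

A function $f$ of $\boldsymbol\delta$ is then a function of $\boldsymbol x$, and we set $\|\nabla f\|=\sum_j|\partial f/\partial x_j|$. The measure $d\boldsymbol\delta/\prod_j\delta_j$ is Lebesgue measure in the coordinates $(x_j-x_p)_{j\le K}$. Let $\pi$ be the posterior of $\boldsymbol\delta$, and let $\ell$ be its log density with respect to this measure.

**Definition 1** *The Cheeger constant of $\pi$ is*

$$\mathrm{Ch}(\pi)=\inf_f\frac{E\|\nabla f(\boldsymbol\delta)\|}{E|f(\boldsymbol\delta)-f(\boldsymbol\delta')|},$$

*where $\boldsymbol\delta,\boldsymbol\delta'$ are independent draws from $\pi$, and $f$ ranges over the bounded nonconstant functions that are Lipschitz in $\boldsymbol x$.*

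A small Cheeger constant indicates a bottleneck: two regions are separated by a layer having far less probability than either.

### 2.1 The gamma prior and other product priors

In the terminology of Boonstra et al., the gamma isotonic probability vector (GAIPV) prior takes independent $\alpha_j\sim\mathrm{Gamma}(s_j,1)$. Equivalently, $\boldsymbol\delta\sim\mathrm{Dirichlet}(s_1,\ldots,s_p)$. Our result covers a larger class.

**Definition 2** *Let $0<s\le1$. A prior is $s$-regular if its Lebesgue density on the simplex is proportional to $\prod_j\psi_j(\delta_j)/\delta_j$, where each $\psi_j$ is positive and continuously differentiable on $(0,\infty)$, and*

$$\left|\frac{a\psi_j'(a)}{\psi_j(a)}\right|\le1\quad\text{for all }a>0,\qquad \frac{a\psi_j'(a)}{\psi_j(a)}\ge s\quad\text{for }a\le s. \tag{1}$$

Condition (1) implies $\psi_j(a)\le2\psi_j(1)a^s/s$ on $(0,1]$, so these priors are proper.

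**Proposition 1**

a. *The GAIPV prior is $s$-regular if every $s_j$ lies in $[s,1]$.*

b. *Let $h$ be the density of $|Z|\lambda$, with $Z$ standard normal and $\lambda$ an independent standard half-Cauchy variable. For $0<u\le1$, the fixed-scale horseshoe prior, with density proportional to $\prod_jh(\delta_j/u)$ on the simplex, is $\kappa u$-regular for an absolute constant $\kappa>0$.*

**Theorem 1** *For every $K\ge1$, every $s$-regular prior and every dataset,*

$$\mathrm{Ch}(\pi)\ge R^{-C},\qquad\text{where }R=(n+3p)/s .$$

Theorem 1 makes no assumption about the design or about how the outcomes were generated. A sparse prior may leave many competing configurations of jumps, but it cannot create a superpolynomial bottleneck between them when $1/s$ is polynomial in $n$ and $K$.

### 2.2 The horseshoe prior

The horseshoe isotonic probability vector prior of Boonstra et al., denoted $\mathrm{HSIPV}(c)$, takes $\tau,\lambda_1,\ldots,\lambda_p$ to be independent standard half-Cauchy variables. Given these, the $\alpha_j$ are independent and half-normal:

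$$\alpha_j\sim\mathrm N^+(0,\theta_j^2),\qquad\theta_j^2=\frac{c^2\tau^2\lambda_j^2}{1+c^2\tau^2\lambda_j^2}.$$

We study a curve that is flat at low doses and then rises linearly.

**Definition 3** *Let $K=3k$, let $n_j=r\le e^K$ for all $j$, and let $0<d\le1/(2K)$. Put*

$$\xi_j^0=\tfrac14+d\,(j-k)_+,\qquad z=d\sqrt r .$$

*A threshold dataset with signal $z$ is a dataset satisfying*

$$r\sum_{j=1}^K(y_j/r-\xi_j^0)^2\le K. \tag{2}$$

For outcomes generated from $\boldsymbol\xi^0$, the left side of (2) has mean at most $K/4$ and variance at most $CK$. Hence (2) holds with probability at least $1-C/K$.

We divide the parameter space according to the root mean-squared error in units of $d$:

$$\rho(\boldsymbol\xi)=\frac1d\Big\{\frac1K\sum_{j=1}^K(\xi_j-\xi_j^0)^2\Big\}^{1/2},$$

$$\mathcal A=\{\rho\le1/20\},\qquad\mathcal B=\{1/20<\rho<1/10\},\qquad\mathcal C=\{\rho\ge1/10\}.$$

**Theorem 2** *There are positive absolute constants $K_0,z_0$ and $a_1<a_2$ for which the following hold. Let $K=3k\ge K_0$, and let the prior be $\mathrm{HSIPV}(c)$ with $|\log c|\le K$.*

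a. *For every threshold dataset with $z\ge z_0$,*
$$\pi(\mathcal B)\le e^{-Kz^2/500}\,\pi(\mathcal A).$$

b. *For every threshold dataset with $z_0^2\le z^2\le a_1\log K$, we have $\pi(\mathcal C)\ge1-K^{-K/12}$. If instead $z^2\ge a_2\log K$, then $\pi(\mathcal A)\ge1-e^{-Kz^2/500}$.*

c. *For every integer $r$ with $4a_2K^2\log K\le r\le e^K$, there is a threshold dataset with $a_1\log K\le z^2\le a_2\log K$ for which $\pi(\mathcal A)\ge1/200$ and $\pi(\mathcal C)\ge1/2$.*

d. *In the first case of part b, and in part c,*
$$\mathrm{Ch}(\pi)\le e^{-Kz^2/1000}.$$

Thus the accurate curves are surrounded by a band of negligible relative probability. For moderate signals they form a trap, with almost all of the posterior outside it. For some intermediate signal, both sides of the band have substantial probability.

### 2.3 HSIPV versus GAIPV

Taking $d=1/(2K)$ gives $z^2=n/(4K^3)$, and the two theorems yield a direct comparison.

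**Corollary 1** *There is an absolute constant $C_1$ with the following property. Generate $n/K$ outcomes in each of $K=3k$ categories, with probabilities $\frac14+\frac12(j/K-\frac13)_+$, where*

$$C_1(n/\log n)^{1/3}\le K\le n^{1/3}/C_1 .$$

*With probability tending to one as $n\to\infty$, every $\mathrm{HSIPV}(c)$ posterior with $|\log c|\le K$ has Cheeger constant at most $\exp\{-n/(4000K^2)\}$. On the same data, the GAIPV posterior with $s_j=1/(2p)$ has Cheeger constant at least $n^{-C}$.*

These Dirichlet shapes are the ones used by Boonstra et al. The range of $K$ includes the order $(n/\log n)^{1/3}$ that arises in the contraction theory of Chakraborty & Ghosal (2020).

The mechanism is a competition over the ratio of the global scale $c\tau$ to the total $\sum_j\alpha_j$. If this ratio is near $d$, the rising part of the curve is easy to fit, but every flat increment must be unusually small. If it is near $1/(K\sqrt r)$, the flat part is easy to fit, and the rise can be approximated by a staircase. The GAIPV prior has no such variable, because the total of the gamma variables is independent of their proportions. Proposition 1b shows that the pole and heavy tail of the horseshoe do not by themselves produce the bottleneck.

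## 3 Sampler-based comparison of HSIPV to GAIPV

Consider the following lazy random walk Metropolis algorithm. Put $\eta=1/(n+p)$, and let $\boldsymbol U$ denote a fresh uniform draw from $[-1,1]^p$. Start at $\boldsymbol x=\eta\boldsymbol U$. At each iteration, do nothing with probability $1/2$. Otherwise propose $\boldsymbol x+\eta\boldsymbol U$, and accept it with probability $\min\{1,e^{\ell(\boldsymbol x+\eta\boldsymbol U)-\ell(\boldsymbol x)}\}$.

**Corollary 2** *For every $s$-regular prior, every dataset and $0<\epsilon<1$, the law of $\boldsymbol\delta$ is within total variation distance $\epsilon$ of $\pi$ after $R^C\{1+\log(1/\epsilon)\}$ iterations.*

In the setting of Theorem 2, call a move *long* if it changes $\boldsymbol\xi$ by at least $d/20$ in root mean square. The algorithm above never makes a long move, since it changes each $\xi_j$ by at most $\eta/2$.

**Corollary 3** *Assume the conditions of Theorem 2a. Consider any Markov chain that preserves the HSIPV posterior, in any parametrization and with or without the hyperparameters. Start it from the posterior conditioned on $\mathcal A$.*

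a. *The probability of reaching $\mathcal C$ within $J$ iterations without a long move is at most $Je^{-Kz^2/500}$.*

b. *Suppose that each iteration draws a fresh Gaussian momentum, computes at most $H$ leapfrog steps in each time direction, and selects the next state from that trajectory. The step size and mass matrix are fixed but arbitrary. Call a trajectory divergent if its energy rises more than $\Delta$ above its initial value. The probability of reaching $\mathcal C$ within $J$ iterations, with no divergence and no single long leapfrog step, is at most $2JHe^{\Delta-Kz^2/500}$.*

Part b covers the No-U-Turn sampler after adaptation. For the dataset in Theorem 2c, the initial density is at most 200 times the posterior density, and the region being missed holds at least half of the posterior.

## 4 Discussion

Underflow and slow movement between regions are separate problems, and they can rank the two priors differently. Normalizing horseshoe variables relieves the first but introduces a global scale that can cause the second. Fixing the scale on the increments retains the horseshoe shape and restores the polynomial bound. We have not studied how that scale should be chosen for statistical accuracy.

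The results have several limitations. The exponent in Theorem 1 is very large, so the theorem rules out superpolynomial bottlenecks without giving a practical iteration count. Corollary 2 concerns a Metropolis algorithm in exact arithmetic, and we prove no corresponding upper bound for the No-U-Turn sampler. Theorem 2 requires large $K$ and at least of order $K^2$ observations per category, so it does not conflict with the small-sample experiments of Boonstra et al. It also does not rule out efficient algorithms that make deliberately nonlocal moves.

## Appendix

### A.1 Proof of Proposition 1

For part a, take $\psi_j(a)=a^{s_j}$.

For part b, take $\psi_j(a)=(a/u)h(a/u)$. This is the density of $\log|Z|+\log\lambda$, evaluated at $\log(a/u)$. The density of $\log\lambda$ is proportional to $1/\cosh x$. Its logarithmic derivative lies in $[-1,1]$, and convolution preserves this bound. Both summands have log-concave densities, so their sum does too. Its logarithmic derivative is therefore at least $\kappa$ on $(-\infty,\log\kappa]$ for some $\kappa\in(0,1)$. This gives (1) with $s=\kappa u$. ∎

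### A.2 Lemmas for Theorem 1

Let $D(0),\ldots,D(H)$ be a walk with steps $\pm1$ and $D(0)=D(H)=0$. For a set of steps $A\subseteq\{1,\ldots,H\}$, put

$$Q_A(t)=\sum_{i\in A,\ i\le t}\{D(i)-D(i-1)\}.$$

Call $A$ *admissible* if $Q_A(t)$ lies weakly between $0$ and $D(t)$ for every $t$. Let $\mathrm{sw}(A)$ be its number of *switches*, meaning indices $1\le i<H$ such that exactly one of $i,i+1$ belongs to $A$. A *chain* is a sequence of admissible sets in which consecutive sets differ in two elements.

**Lemma 1** *Suppose $D\ge0$, and let the admissible sets $A,A'$ agree outside a time window. Suppose that, for some $q$ and $\omega$, throughout the window*

$$|Q_A-q|\le\omega,\qquad|Q_{A'}-q|\le\omega,\qquad D\ge6\omega .$$

*Then $A$ and $A'$ are joined by a chain whose sets have at most $\mathrm{sw}(A)+\mathrm{sw}(A')+3$ switches.*

**Proof.** The function $G=Q_{A'}-Q_A$ vanishes outside the window and satisfies $|G|\le2\omega$. Its nonzero steps are exactly those on which $A$ and $A'$ differ. Ignore its zero steps, and change $A$ to $A'$ on one excursion of $G$ at a time, from left to right.

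On an excursion $[a,b]$ we use the classical mountain-climbing argument (Whittaker, 1966). Let $t^*$ maximize $|G|$. Form a graph on the pairs $(u,v)$ with $a\le u\le t^*\le v\le b$ and $G(u)=G(v)$, joining two pairs when both coordinates move by one step. The degree of $(u,v)$ is $u_+v_++u_-v_-$. Here $u_+$ and $u_-$ count the neighbors of $u$ in $[a,t^*]$ at which $|G|$ is higher and lower, and $v_\pm$ are defined likewise in $[t^*,b]$. This degree is even except at $(a,b)$ and $(t^*,t^*)$, where it is one. These two vertices are therefore connected by a path.

Let $A^-$ and $A^+$ be the sets among $A,A'$ with the lower and higher partial sums on the excursion. Call those partial sums $Q^-$ and $Q^+$.

If $q\le3\omega$, associate with $(u,v)$ the set that follows $A^-$ between $u$ and $v$, and follows $A^+$ on the rest of the excursion. Its partial sums lie between $Q^-\ge0$ and $Q^-+2\omega\le6\omega\le D$.

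If $q>3\omega$, exchange the roles of $A^-$ and $A^+$. The partial sums then lie between $Q^+-2\omega\ge0$ and $Q^+\le D$.

In either case the path, traversed in the appropriate direction, gives a chain that makes the required change. Each of its sets changes between following $A$ and following $A'$ at most three times. ∎

**Lemma 2** *There is an absolute constant $k_0$ such that, for every walk $D$ as above, the empty set and the full set are joined by a chain whose sets have at most $k_0$ switches.*

**Proof.** We may treat the excursions of $D$ one at a time from left to right, which adds at most two switches. By symmetry, assume that $D$ is a single positive excursion.

*Step 1: cutting the walk into pieces.* Define levels by $l_0=0$ and $l_{m+1}=l_m+1+\lfloor l_m/200\rfloor$. Let $t_0=0$, and let $t_i$ be the first time after $t_{i-1}$ at which $D$ is at a level different from $D(t_{i-1})$. The last such time is $t_I=H$. Each *stage* $[t_{i-1},t_i]$ goes up or down by one level.

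If stage $i+1$ goes up, let $t_i'$ be a time at which $D$ is smallest during that stage. Otherwise, and for $i=I$, put $t_i'=t_i$. Call $[t_{i-1}',t_i']$ *piece* $i$, and write $D_i=D(t_i')$. The pieces have three properties.

(P1) If stage $i$ goes up, then $D_i>D_{i-1}$ and piece $i$ attains its minimum at its left end. If it goes down, then $D_i<D_{i-1}$ and the piece attains its minimum at its right end. This follows from the choice of $t_i'$, because an upward stage starting at $l_{m+1}$ stays strictly above $l_m$.

(P2) Every maximal run of rising pieces, or of falling pieces, changes $D$ by more than $1/201$ of the value at its higher endpoint. Indeed, that value is a level $l_m$, and the other endpoint has value at most $l_{m-1}$.

(P3) For any two adjacent pieces, either both are single steps, or the oscillation of $D$ on their union is at most $1/12$ of its minimum there. To see this for pieces $i$ and $i+1$, let $D(t_i)=l_m$. If $m\le198$, both are single steps, since all integers up to 200 are levels. Otherwise $D$ stays in $[l_{m-2},l_{m+2}]$ on their union, and $l_{m+2}\le1.05\,l_{m-2}$.

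*Step 2: building admissible sets.* Write $D_i=U_i-V_i$, where $U_i$ and $V_i$ are the cumulative rise and fall of the sequence $D_0,\ldots,D_i$. A *profile* is an integer sequence $\zeta$ with

$$V_i\le\zeta_i\le U_i,\qquad0\le\zeta_i-\zeta_{i-1}\le|D_i-D_{i-1}|.$$

Put $q_i=\zeta_i-V_i$. Then $0\le q_i\le D_i$, and $\Delta_i=q_i-q_{i-1}$ lies between $0$ and $D_i-D_{i-1}$.

Define a set $A(\zeta)$ piece by piece. Take no steps if $\Delta_i=0$, and all steps if $\Delta_i=D_i-D_{i-1}$. Otherwise, on a rising piece take the steps up to the last visit to height $D_{i-1}+\Delta_i$. On a falling piece take the steps after the first visit to height $D_i+|\Delta_i|$.

The partial sums $Q$ of this set satisfy $Q(t_i')=q_i$. By (P1), both $Q$ and $D-Q$ are at least their left-end values on a rising piece, and at least their right-end values on a falling piece. Hence $A(\zeta)$ is admissible.

*Step 3: a sequence of profiles.* For $v=0,\ldots,U_I$, let $\zeta_i^v$ be the median of $V_i$, $v$ and $U_i$. These are profiles. The first gives the empty set and the last gives the full set.

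The profiles $\zeta^v$ and $\zeta^{v+1}$ differ on the nonempty interval of indices

$$W=\{i:V_i\le v<U_i\},$$

where they equal $v$ and $v+1$, respectively. Pass from one to the other by raising these coordinates singly, from right to left. All intermediate sequences are profiles, because $|D_i-D_{i-1}|\ge1$.

We now bound the switches of the corresponding sets. Pieces to the left of $W$ are full, and pieces to its right are empty. Within $W$, rising pieces are empty and falling pieces are full. There are at most three exceptions: the two pieces bordering $W$, and the piece on which the profile moves from $v$ to $v+1$. Each of these meets the set in an interval. It therefore suffices to bound the number of changes of direction within $W$.

Let $i^*$ minimize $D_i$ over $W$. For indices $i\le i^*\le i'$ in $W$,

$$U_{i^*}-U_i<U_{i^*}-v\le D_{i^*},\qquad V_{i'}-V_{i^*}\le v-V_{i^*}<D_{i^*}.$$

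So within $W$, the total rise before $i^*$ and the total fall after $i^*$ are each less than $D_{i^*}$. By (P2), there are at most 201 complete rising runs before $i^*$ and at most 201 complete falling runs after it. Since runs alternate, the number of switches is bounded by an absolute constant.

*Step 4: joining consecutive sets.* Raising one coordinate changes the set only on two adjacent pieces. If both are single steps, the sets differ in two elements. Otherwise let $\omega$ be twice the oscillation of $D$ on the two pieces. Each set meets each piece in an interval, so its partial sums stay within $\omega$ of the common value at the start of the window. By (P3), $D\ge6\omega$ there. Lemma 1 joins the two sets with a bounded number of switches. ∎

### A.3 Proof of Theorem 1

Expectations are under $\pi$. For $S\subseteq\{1,\ldots,p\}$, write $\delta(S)=\sum_{j\in S}\delta_j$. The likelihood is a product of $n$ factors $\delta(S)$, with each $S$ an initial or final segment. By (1),

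$$|\ell(\boldsymbol x+\boldsymbol u)-\ell(\boldsymbol x)|\le2(n+p)\max_j|u_j|. \tag{3}$$

*Step 1: removing small likelihood factors.* Let $\mathcal G$ be the event that every factor of $L$ is at least $1/(2R^2)$. We claim that every bounded Lipschitz $g\ge0$ satisfies

$$Eg\le2R\,E\|\nabla g\|+2R^2E(g1_{\mathcal G}). \tag{4}$$

Put $\partial_B=\sum_{j\in B}\partial/\partial x_j$, so that

$$\partial_B\log\delta(S)=\delta(S\cap B)/\delta(S)-\delta(B).$$

If $\delta(B)$ is a factor of $L$, then $\partial_B\log L\ge1-n\delta(B)$. Also, (1) gives $a\psi_j'(a)/\psi_j(a)\ge-a/s$, so the prior contributes at least $-(p+1/s)\delta(B)$ to $\partial_B\ell$. Hence

$$\partial_B\ell\ge1-(R-1)\delta(B).$$

This inequality also holds, trivially, when $B=\{1,\ldots,p\}$. Integration by parts, justified by (3), gives

$$Eg\le-E\,\partial_Bg+(R-1)E\{g\,\delta(B)\}. \tag{5}$$

Let $\phi=\delta(B)$ be the smallest factor of the form $\xi_j$, and let $\chi=\delta(B')$ be the smallest of the form $1-\xi_j$. If there is no factor of one form, use the full index set for it. Apply (5) to $g$ and $B$, and then to $g\phi$ and $B'$. Since $\partial_{B'}\phi\ge-\phi\chi$, the results are

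$$Eg\le E\|\nabla g\|+(R-1)E(g\phi),\qquad E(g\phi)\le E\|\nabla g\|+R\,E(g\phi\chi).$$

Thus $Eg\le R\,E\|\nabla g\|+R^2E(g\phi\chi)$. Outside $\mathcal G$ we have $R^2\phi\chi\le1/2$, and (4) follows.

*Step 2: discretization.* Put $N=\lceil100R^4\rceil$. For a vector $m$ of $p+1$ nonnegative integers, write $M_j=m_1+\cdots+m_j$. Let $\Omega$ consist of those $m$ with $M_{p+1}=N$, $m_{p+1}\le2p$, and

$$M_j\ge\frac N{4R^2}\ \text{ if }y_j>0,\qquad N-M_j\ge\frac N{4R^2}\ \text{ if }y_j<n_j .$$

The last coordinate absorbs rounding. Associate with $m$ the cell $I_m=\prod_{j\le p}[m_j,m_j+1)$ in $\boldsymbol\alpha$-space. Write $m\sim m'$ if $m,m'\in\Omega$ and $\sum_j|m_j-m_j'|=2$. In that case let $I_{mm'}$ be the smallest box containing both cells.

Let $\sigma$ be the product of the measures $\sigma_j(da)=\psi_j(a/N)\,da/a$. Let $\mu$ be the image of $\pi(d\boldsymbol\delta)\,N\,dT/T$ under $\boldsymbol\alpha=T\boldsymbol\delta$. Then $\mu$ is proportional to $L\prod_j\{\psi_j(\delta_j)\,d\alpha_j/\alpha_j\}$.

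On $I_m$ or $I_{mm'}$, the initial sums, final sums and total of $\boldsymbol\alpha$ are within $3p$ of $M_j$, $N-M_j$ and $N$, respectively. Those that enter the likelihood have reference values at least $25R^2$, while $np\le R^2$ and $p^2\le R^2$. Therefore, on these boxes, $d\mu/d\sigma$ is within an absolute constant factor of $\gamma L(M_1/N,\ldots,M_K/N)$, where $\gamma$ does not depend on $m$. Define

$$\nu(m)=\gamma\,L(M_1/N,\ldots,M_K/N)\prod_{j\le p}w_j(m_j),\qquad w_j(i)=\sigma_j([i,i+1)).$$

By (1), for $0\le i\le N$,

$$(N+1)^{-2}\le w_j(i)/\psi_j(1/N)\le1/s. \tag{6}$$

If $\boldsymbol\delta\in\mathcal G$ and $N-p\le T\le N$, rounding down shows that $T\boldsymbol\delta\in I_m$ for some $m\in\Omega$. All the boxes lie in the shell $|T-N|\le3p$. Thus every nonnegative function $g$ of $\boldsymbol\delta$ satisfies

$$E(g1_{\mathcal G})\le\sum_{m\in\Omega}\int_{I_m}g\,d\mu,\qquad\int_{|T-N|\le3p}g\,d\mu\le Cp\,Eg. \tag{7}$$

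*Step 3: inequalities on boxes.* Normalize $\sigma_j$ on one side of a box, and let $F$ be the resulting distribution function of $\log\alpha_j$. By (1), $F\le F'/s$ if the side starts at zero. Otherwise the side has logarithmic length at most $\log3$, and $F\le2F'$. For independent $X,X'$ with law $F$ and Lipschitz $g$, it follows that

$$E|g(X)-g(X')|\le2\int|g'|F(1-F)\le(4/s)E|g'(X)|.$$

Replacing one coordinate at a time extends this inequality to normalized $\sigma$ on the whole box, with $\|\nabla g\|$ in place of $|g'|$.

Fix $f$ as in Definition 1, and let $f_m$ be its $\sigma$-average over $I_m$. The box $I_{mm'}$ differs from either cell in at most two sides. By (6), each cell has at least a fraction $R^{-C}$ of the box's mass. Hence

$$\int_{I_m}|f-f_m|\,d\mu\le R^C\int_{I_m}\|\nabla f\|\,d\mu,\qquad\nu(m)|f_m-f_{m'}|\le R^C\int_{I_{mm'}}\|\nabla f\|\,d\mu .$$

Each point belongs to at most $Cp^2$ boxes. Summing and using (7) gives

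$$\sum_m\int_{I_m}|f-f_m|\,d\mu+\sum_{m\sim m'}\nu(m)|f_m-f_{m'}|\le R^CE\|\nabla f\|. \tag{8}$$

*Step 4: canonical paths.* Given $m,m'\in\Omega$, form a walk $D$ from $p+1$ consecutive blocks. Block $j$ has $|m_j'-m_j|$ unit steps, all with the sign of $m_j'-m_j$. For an admissible set $A$, let $a_j$ be $m_j$ plus the sum of the steps of $A$ in block $j$, and put $b=m+m'-a$.

Each coordinate of $a$ and of $b$ lies between the corresponding coordinates of $m$ and $m'$. By admissibility, the same is true of every initial sum. Hence $a,b\in\Omega$. Lemma 2, followed by removal of loops, gives a path of neighboring states from $m$ to $m'$. Every state $a$ on this path comes from a set with at most $k_0$ switches.

We claim that

$$\nu(m)\nu(m')\le R^C\nu(a)\nu(b). \tag{9}$$

Passing from $(m,m')$ to $(a,b)$ brings each pair of initial sums weakly closer together and preserves their total. Each function $\xi^{y_j}(1-\xi)^{n_j-y_j}$ is log-concave, so the product of the two likelihoods cannot decrease. Next, $\{a_j,b_j\}=\{m_j,m_j'\}$ unless $A$ contains some but not all of block $j$. There are at most $k_0$ such split blocks, and (6) bounds their effect. This proves (9).

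The pair $(m,m')$ can be recovered from $a$, $b$ and the following record:

- the split blocks, together with their values $m_j$;
- for each $j$, whether the last step in blocks $1,\ldots,j$ belongs to $A$, with the answer "no" if there is no such step.

Indeed, in an unsplit block $(m_j,m_j')$ equals $(b_j,a_j)$ if the answer is "yes" and $(a_j,b_j)$ otherwise. The sequence of answers changes at most $k_0+1$ times, so there are at most $R^C$ possible records. Summing (9) over $b$ and the record gives, for each $a\in\Omega$,

$$\sum_{(m,m'):\ \text{the path visits }a}\nu(m)\nu(m')\le R^C\nu(a)\nu(\Omega).$$

Let $\bar f$ be the $\nu$-average of the $f_m$. The triangle inequality along the paths now gives

$$\sum_m\nu(m)|f_m-\bar f|\le\frac1{\nu(\Omega)}\sum_{m,m'}\nu(m)\nu(m')|f_m-f_{m'}|\le R^C\sum_{a\sim a'}\nu(a)|f_a-f_{a'}|.$$

With (7) and (8), this yields $E(|f-\bar f|1_{\mathcal G})\le R^CE\|\nabla f\|$. Applying (4) to $g=|f-\bar f|$ gives

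$$E|f(\boldsymbol\delta)-f(\boldsymbol\delta')|\le2E|f-\bar f|\le R^CE\|\nabla f\|. \qquad∎$$

### A.4 Lemmas for Theorem 2

Here $\Pr$ denotes probability under $\mathrm{HSIPV}(c)$. Given $t=c\tau$, the $\alpha_j$ are independent with a common density $h_t$. Define

$$g_u(a)=\begin{cases}\{1+\log(u/a)\}/u,&a\le u,\\ u/a^2,&a>u.\end{cases}$$

Multiplying $a$ or $u$ by a factor in $[1/2,2]$ changes $g_u(a)$ by at most an absolute constant factor. The next lemma is a regularized version of the familiar horseshoe density bounds (Carvalho et al., 2010).

**Lemma 3** *For all $a,t>0$, we have $h_t(a)\le Cg_{\min(t,1)}(a)$. If $a,t\le1$, then $h_t(a)\ge g_t(a)/C$.*

**Proof.** Put $u=\min(t,1)$ and $\vartheta=\min(1,t\lambda_j)$, so that $\vartheta/\sqrt2\le\theta_j\le\vartheta$. The half-normal density at $a$ is at most $C\min(1/\vartheta,\vartheta^2/a^3)$. The law of $\vartheta$ has density at most $C\min(1/u,u/\vartheta^2)$ on $(0,1)$, and an atom at 1 of mass at most $u$. Thus

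$$h_t(a)\le Cu\min(1,a^{-3})+C\int_0^\infty\min\Big(\frac1\vartheta,\frac{\vartheta^2}{a^3}\Big)\min\Big(\frac1u,\frac u{\vartheta^2}\Big)d\vartheta .$$

Splitting the integral at $a$ and $u$ gives the upper bound.

For the lower bound, restrict $v=t\lambda_j$ to $[a,2\max(a,t)]$. There $v/\sqrt5\le\theta_j\le v$, so the half-normal density at $a$ is at least $1/(Cv)$. The density of $v$ is at least $\min(1/t,t/v^2)/C$. Integrating their product gives the claim. ∎

In the next two lemmas we use the setting of Definition 3, with $K$ large, $z\ge60$ and $|\log c|\le K$. Put $\Lambda=(\log K/K)^k$.

**Lemma 4** $\Pr(\rho<1/10)\le e^{CK}\Lambda$.

**Proof.** Suppose $\rho<1/10$, and write $e_j=\xi_j-\xi_j^0$ and $a=d\alpha_1$. Since $|e_1|\le d\sqrt K/10$, we have $\delta_1\ge1/8$. Hence $\alpha_1\le\sum_j\alpha_j\le8\alpha_1$.

For $k<j\le K$ we have $\delta_j-d=e_j-e_{j-1}$. At most $16K\rho^2<k/2$ of these $2k$ differences exceed $d/2$ in absolute value. Therefore

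$$\alpha_j\in[a/2,12a]\quad\text{for at least }3k/2\text{ indices }j\in(k,K]. \tag{10}$$

For $2\le j\le k$, put $\omega_j=\min(j-1,k-j+1)$. Then

$$\sum_{j=2}^k\omega_j\delta_j=\sum_{1\le i\le k/2}(\xi_{k+1-i}-\xi_i)\le\sum_{j=1}^k|e_j|\le\sqrt3\,kd/10,$$

and so

$$\sum_{j=2}^k\omega_j\alpha_j\le2ka. \tag{11}$$

Condition on $t$ and $\alpha_1$, so that (10) and (11) are independent events. Put $u=\min(t,1)$ and $v=|\log(u/a)|$. By Lemma 3 and a union bound over subsets of indices, (10) has conditional probability at most

$$e^{CK}\{(1+v)e^{-v}\}^{3k/2}.$$

Lemma 3 also gives $h_t(w)\le C\{1+\log_+(u/w)\}/u$. It follows that

$$\int_0^\infty e^{-\omega_jw/a}h_t(w)\,dw\le\frac{Ca}{\omega_ju}\Big\{1+\log_+\frac{\omega_ju}a\Big\}\le\frac{C(1+v)e^v\log K}{\omega_j}.$$

Stirling's formula gives $\prod_j\omega_j\ge e^{-CK}K^k$. By Markov's inequality, (11) therefore has conditional probability at most $e^{CK}\{(1+v)e^v\}^k\Lambda$.

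The product of the two bounds is $e^{CK}\{(1+v)^5e^{-v}\}^{k/2}\Lambda$. Since $(1+v)^5e^{-v}$ is bounded, the result follows. ∎

**Lemma 5** *For $b\in\{1,4\}$ there is a set $\mathcal E_b$ on which every $\xi_j$ lies in $[1/8,7/8]$ and $\rho\le3/z+b-1$, and*

$$\Pr(\mathcal E_1)\ge e^{-CK}z^{-K}\Lambda,\qquad\Pr(\mathcal E_4)\ge e^{-CK}(Kz^2)^{-k/2}.$$

**Proof.** The prior density of $\boldsymbol\xi$ is the expectation over $t$ of $\int_0^\infty T^K\prod_jh_t(T\delta_j)\,dT$. For $e^{-2K}\le u\le1$, restrict to $T\in[1/2,1]$ and $t\in[u/2,u]$. The latter event has probability at least $e^{-CK}$, because $|\log c|\le K$. By Lemma 3, the density is at least

$$e^{-CK}\prod_{j=1}^pg_u(\delta_j). \tag{12}$$

Put $\varepsilon=1/(K\sqrt r)$. Both $\varepsilon$ and $d=zK\varepsilon$ lie in $[e^{-2K},1]$. Let $J_b=\{k+b,k+2b,\ldots\}\cap\{1,\ldots,K\}$. Define $\mathcal E_b$ by requiring

$$|\xi_j-\xi_j^0|\le r^{-1/2}\ \text{ for }j\in J_b\cup\{1\},\qquad\delta_j\in[\varepsilon,2\varepsilon]\ \text{ for all other }j\le K.$$

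These conditions imply $|\xi_j-\xi_j^0|\le3r^{-1/2}+(b-1)d$ for every $j$, which gives the stated bounds on $\xi_j$ and $\rho$. They also imply $\delta_j\in[d/2,5d]$ for $j\in J_b$, so they define isotonic vectors. The $K$ constrained coordinates are a triangular transformation of $\boldsymbol\xi$ with determinant one. The volume of $\mathcal E_b$ is thus

$$\varepsilon^{K-1-|J_b|}(2r^{-1/2})^{|J_b|+1}.$$

For $b=1$, use (12) with $u=d$. Multiplying density by width, each index $2\le j\le k$ contributes at least $\log K/(zK)$, and each index in $J_1$ contributes at least $1/(Cz)$.

For $b=4$, use $u=\varepsilon$. Each small increment contributes at least $1/4$, and each of the at most $k/2$ indices in $J_4$ contributes at least $1/(CKz^2)$.

In both cases $\delta_1$ and $\delta_p$ together contribute at least $u^2r^{-1/2}\ge e^{-CK}$. Multiplying these contributions proves the lemma. ∎

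### A.5 Proof of Theorem 2

Divide $L$ by its unconstrained maximum to obtain $L^*=\exp\{-r\sum_j\mathrm{KL}(y_j/r,\xi_j)\}$, where KL is the Bernoulli Kullback–Leibler divergence. We have

$$2(a-\xi)^2\le\mathrm{KL}(a,\xi)\le\frac{(a-\xi)^2}{\xi(1-\xi)}.$$

Together with (2), these inequalities give

$$e^{-20K-20Kz^2\rho^2}\le L^*\le e^{2K-Kz^2\rho^2}. \tag{13}$$

The upper bound holds everywhere, and the lower bound holds when all $\xi_j\in[1/8,7/8]$.

Let $Z(S)$ be the prior integral of $L^*$ over $S$, so that $\pi(S)$ is proportional to $Z(S)$. Take $z_0\ge60$, which ensures $\mathcal E_1\subseteq\mathcal A$. Lemma 5 and (13) give

$$Z(\mathcal A)\ge e^{-CK}z^{-K}\Lambda,\qquad Z(\mathcal E_4)\ge e^{-CKz^2}K^{-k/2}. \tag{14}$$

*Part a.* By Lemma 4 and (13), $Z(\mathcal B)\le e^{CK-Kz^2/400}\Lambda$. Thus

$$\pi(\mathcal B)/\pi(\mathcal A)\le\exp\{K(C+\log z-z^2/400)\}.$$

This proves the claim once $z_0$ is large enough.

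*Part b.* Lemma 4 and (14) give

$$\pi(\mathcal A\cup\mathcal B)\le e^{CKz^2}(\log K)^kK^{-k/2}.$$

If $z^2\le a_1\log K$, with $a_1$ small and $K$ large, this is at most $K^{-k/4}=K^{-K/12}$. On the other hand, (13) and (14) give

$$\pi(\mathcal A^c)\le\exp\{K(C+\log z+\log K-z^2/400)\}.$$

This is at most $e^{-Kz^2/500}$ when $z^2\ge a_2\log K$ and $a_2$ is large. We take $K_0$ large enough that $a_1\log K_0\ge z_0^2$.

*Part c.* Fix $r$, and increase $d$ so that $z^2$ runs from $a_1\log K$ to $a_2\log K$. The assumption on $r$ keeps $d\le1/(2K)$. Use the counts $y_j=\lfloor r\xi_j^0\rfloor$. When several counts change at the same value of $d$, change them one at a time. Every dataset encountered has $|y_j-r\xi_j^0|\le1$, so it satisfies (2).

By part b, $\pi(\mathcal A)$ starts below $1/200$ and ends above it. Between changes of the data it is continuous in $d$, since the posterior is absolutely continuous.

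Increasing $y_j$ by one multiplies $L$ by $\xi_j/(1-\xi_j)$. This factor is at most 7 on $\mathcal A$. On the event $\xi_j<1/8$ we have $Kz^2\rho^2\ge r/64\ge K^2z^2/16$, so (13) and (14) show that this event has posterior probability at most $1/2$. The posterior mean of the factor is therefore at least $1/14$. One change of the data thus multiplies $\pi(\mathcal A)$ by at most 98.

When $\pi(\mathcal A)$ first reaches or exceeds $1/200$, it is consequently at most $0.49$. Part a then gives $\pi(\mathcal C)\ge1/2$.

*Part d.* Let $f$ equal one on $\mathcal A$, vanish on $\mathcal C$, and be linear in $\rho$ on $\mathcal B$. Since $\|\nabla\xi_j\|=2\xi_j(1-\xi_j)\le1/2$, we have $\|\nabla f\|\le(10/d)1_{\mathcal B}$ almost everywhere. In both cases $\pi(\mathcal C)\ge1/2$, so

$$\mathrm{Ch}(\pi)\le\frac{10\,\pi(\mathcal B)}{2d\,\pi(\mathcal A)\pi(\mathcal C)}\le\frac{10}d\,e^{-Kz^2/500}.$$

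Finally, $10/d=10\sqrt r/z\le e^{K/2}\le e^{Kz^2/1000}$. ∎

### A.6 Proof of Corollary 2

For a measurable subset $S$ of the simplex, put

$$\Phi=E|1_S(\boldsymbol x+\eta\boldsymbol U)-1_S(\boldsymbol x)|,$$

where $\boldsymbol x$ represents a draw from $\pi$. By (3), every proposal is accepted with probability at least $e^{-2}$. By reversibility, the stationary flow from $S$ to its complement is at least $\Phi/(4e^2)$.

Let $q$ be the density on $\mathbb R^p$ whose coordinates are independent, each being the sum of independent centered uniform variables with half-widths $\eta p/(p+1)$ and $\eta/(p+1)$. Then $q$ is at most $e$ times the proposal density, and each $|\partial_jq|$ is at most $e(p+1)/(2\eta)$ times the proposal density. Since $\int\partial_jq=0$, the function $f(\boldsymbol x)=\int q(\boldsymbol u)1_S(\boldsymbol x+\boldsymbol u)\,d\boldsymbol u$ satisfies

$$E|f-1_S|\le e\Phi,\qquad E\|\nabla f\|\le R^C\Phi .$$

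Theorem 1 gives $\pi(S)\pi(S^c)\le R^C\Phi$, so the conductance is at least $R^{-C}$. The spectral gap of a reversible chain is at least a constant times its squared conductance (Lawler & Sokal, 1988), and laziness makes the spectrum nonnegative. Each iteration therefore contracts the $L^2(\pi)$ distance to stationarity by a factor of at most $1-R^{-C}$.

It remains to bound the initial distance. Normalize $\psi_j(1)=1$. The inequality $\psi_j(a)\le2a^s/s$ bounds the posterior normalizing constant by

$$(2/s)^p\,\Gamma(s)^p/\Gamma(ps)\le2(2/s^2)^p.$$

At the initial point all $\delta_j\ge1/(ep)$, so $L\prod_j\psi_j(\delta_j)\ge(ep)^{-n-p}$. The initial density of $(x_j-x_p)_{j\le K}$ is at most $(2\eta)^{-K}$. The initial density relative to $\pi$ is thus at most $\exp(R^C)$, and the result follows. ∎

### A.7 Proof of Corollary 3

By invariance, the law at every iteration has density at most $1/\pi(\mathcal A)$ relative to the posterior. A move that is not long changes $\rho$ by less than $1/20$, so it can leave $\mathcal A$ only by entering $\mathcal B$. A union bound and Theorem 2a prove part a.

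For part b, let $\mathcal H$ be the energy, normalized so that $e^{-\mathcal H}$ is a probability density. At the start of each trajectory, the position and momentum have joint density at most $e^{-\mathcal H}/\pi(\mathcal A)$. The leapfrog map $\Psi$ is a volume-preserving bijection. For each integer $i$, a change of variables gives

$$\int1\{\Psi^i(w)\in\mathcal B,\ \mathcal H(\Psi^i(w))\le\mathcal H(w)+\Delta\}\,e^{-\mathcal H(w)}\,dw\le e^\Delta\pi(\mathcal B).$$

Reaching $\mathcal C$ with no divergence and no long leapfrog step requires this event to occur for some iteration and some $1\le|i|\le H$. Summing over the $2JH$ possibilities and applying Theorem 2a completes the proof. ∎

## References

BANDEIRA, A. S., MAILLARD, A., NICKL, R. & WANG, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Philosophical Transactions of the Royal Society A* **381**, 20220150.

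BOONSTRA, P. S., OWEN, D. R. & KANG, J. (2020). Shrinkage priors for isotonic probability vectors and binary data modeling. Manuscript, University of Michigan.

CAPUTO, P., LABBÉ, C. & LACOIN, H. (2020). Mixing time of the adjacent walk on the simplex. *Annals of Probability* **48**, 2449–2493.

CARVALHO, C. M., POLSON, N. G. & SCOTT, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* **97**, 465–480.

CHAKRABORTY, M. & GHOSAL, S. (2020). Convergence rates for Bayesian estimation and testing in monotone regression. arXiv:2008.01244.

CHISTIKOV, D. & VYALYI, M. (2020). Re-pairing brackets. In *Proceedings of the 35th Annual ACM/IEEE Symposium on Logic in Computer Science*.

GELFAND, A. E. & KUO, L. (1991). Nonparametric Bayesian bioassay including ordered polytomous response. *Biometrika* **78**, 657–666.

JERRUM, M. & SINCLAIR, A. (1989). Approximating the permanent. *SIAM Journal on Computing* **18**, 1149–1178.

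LAWLER, G. F. & SOKAL, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Transactions of the American Mathematical Society* **309**, 557–580.

LOVÁSZ, L. & VEMPALA, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* **30**, 307–358.

MORRIS, B. & SINCLAIR, A. (2004). Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM Journal on Computing* **34**, 195–226.

NISHIMURA, A. & SUCHARD, M. A. (2019). Shrinkage with shrunken shoulders: Gibbs sampling shrinkage model posteriors with guaranteed convergence rates. arXiv:1911.02160.

OKANO, R., HAMURA, Y., IRIE, K. & SUGASAWA, S. (2022). Locally adaptive Bayesian isotonic regression using half shrinkage priors. arXiv:2208.05121.

PIIRONEN, J. & VEHTARI, A. (2017). Sparsity information and regularization in the horseshoe and other shrinkage priors. *Electronic Journal of Statistics* **11**, 5018–5051.

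RAMSEY, F. L. (1972). A Bayesian approach to bioassay. *Biometrics* **28**, 841–858.

WHITTAKER, J. V. (1966). A mountain-climbing problem. *Canadian Journal of Mathematics* **18**, 873–882.

YANG, Y., WAINWRIGHT, M. J. & JORDAN, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* **44**, 2497–2532.
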